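\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\weak}{\overset{d}{\rightarrow}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\ee}{\mathbf{e}}

\title{A Sharp Tail Threshold for \\ Gradient-Free Stein Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gradient-free Stein importance sampling approximates a target $p$ by optimally re-weighting samples from a tractable density $q$.
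Its consistency is known when $p/q$ is bounded, but this condition often fails for the recommended choice of $q$, a Laplace approximation.
This paper shows that consistency is governed by a different condition.
For every admissible $q$, it is enough that $p$ decays at a sufficiently fast exponential rate.
For Gaussian $q$ the critical rate is found explicitly, and beyond it all of the weight escapes to infinity.
The critical rate vanishes exactly when $q$ is isotropic.
Thus a Student-$t$ target is recovered if the Laplace approximation is whitened, and is lost under any amount of anisotropy.
The analysis also shows that the optimal discrepancy on $n$ Gaussian samples is $n^{-1}\exp\{-(c+o(1))\sqrt{\log n}\}$, with an explicit constant $c$.
\end{abstract}

\section{Introduction}
\label{sec: intro}

Stein importance sampling assigns weights to a sample by minimising a kernel Stein discrepancy \citep{liu2017,hodgkinson2020,riabiz2022}; see \citet{liu2026} for a recent account.
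\citet{han2018} observed that the score of the target $p$ can be exchanged for that of an auxiliary density $q$, at the price of a factor $q/p$, and the corresponding re-weighting scheme appears in \citet{han2020}.
Its theory is due to \citet{fisher2022}, who proved that the gradient-free discrepancy controls weak convergence when $\inf q/p>0$.
Under the same condition they deduced that optimally weighted samples from $q$ converge to $p$.

On empirical grounds, \citet{fisher2022} recommend taking $q$ to be a Laplace approximation.
The condition $\inf q/p>0$ then excludes every target whose tails are heavier than Gaussian.
For such targets the discrepancy can be driven to zero by a point mass that moves off to infinity.
However, the algorithm can only place mass where $q$ has produced a sample, and as the sample spreads outwards the good approximations to $p$ also improve.
This suggests a question: \emph{when the discrepancy has spurious minimising sequences, does the algorithm follow one?}

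The answer is that the ratio $p/q$ may be as large as $\exp(c\|x\|^2)$ without harm, but that there is a threshold among targets with exponential tails.
For Gaussian $q$ we locate this threshold exactly, in every dimension.
It is proportional to the length scale of the kernel, and it is caused by the anisotropy of $q$.
Beyond it the algorithm loses all of its mass, although self-normalised importance sampling on the same sample is consistent.
Locating the threshold requires the optimal discrepancy to be known up to a factor $\exp\{o(\sqrt{\log n})\}$, and matching upper and lower bounds of this precision are established.

\paragraph{Outline}
The results are stated in \Cref{sec: methods}.
Their consequences for the choice of coordinates and of kernel parameters are the subject of \Cref{sec: implementation}, and \Cref{sec: conclusion} describes what remains open.
Proofs are given in \Cref{sec: proofs}.

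\section{Methods}
\label{sec: methods}

We recall the algorithm in \Cref{subsec: algorithm}, study its consistency in \Cref{subsec: consistency}, and give its rate in \Cref{subsec: rate}.

\paragraph{Analytic Notation}
The closed Euclidean ball is $B(x,r)$.
The local envelopes of a function $f$ are $\overline f(x):=\sup_{B(x,1)}f$ and $\underline f(x):=\inf_{B(x,1)}f$.
The kernel is always the inverse multi-quadric
\[
k(x,y)=(\sigma^2+\|x-y\|^2)^{-\beta},\qquad \sigma>0,\quad\beta\in(0,1),
\]
with reproducing kernel Hilbert space $\mathcal H(k)$.
The norms of $\mathcal H(k)$ and $\mathcal H(k)^d$ are both written $\|\cdot\|_k$.

\paragraph{Probabilistic Notation}
We write $\mu(f)=\int f\dd\mu$, identify densities with distributions, and denote weak convergence by $\weak$.
The class $\mathcal Q(\RR^d)$ consists of the densities $q\propto e^{-V}$ for which $\nabla V$ is Lipschitz and, for some $c>0$,
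\[
\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge c\|x-y\|^2\quad\text{whenever $\|x-y\|$ is large enough.}
\]
We normalise $V(0)=0$.
A sequence of distributions \emph{escapes} if the mass it gives to each compact set tends to zero.

\subsection{Gradient-Free Stein Importance Sampling}
\label{subsec: algorithm}

Throughout, $q\in\mathcal Q(\RR^d)$, and $p$ is a continuous density that is positive almost everywhere.
With $\St h:=\nabla\cdot h-h\cdot\nabla V$, the gradient-free kernel Stein discrepancy of a finitely supported measure $\mu$ is
\[
\D_{p,q}(\mu):=\sup\left\{\int\frac qp\,\St h\dd\mu\;:\;h\in\mathcal H(k)^d,\ \|h\|_k\le1\right\}.
\]

\begin{definition}[Optimal Weights]
Let $(x_i)_{i\in\mathbb N}$ be independent samples from $q$.
Let $\mu_n$ be any minimiser of $\D_{p,q}$ among probability distributions on $\{x_1,\dots,x_n\}$, and set $D_n:=\D_{p,q}(\mu_n)$.
Let $E_n$ be the minimum of the canonical discrepancy $\D_{q,q}$ over the same distributions.
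\end{definition}

\subsection{Consistency and Escape of Mass}
\label{subsec: consistency}

The first result applies to every $q\in\mathcal Q(\RR^d)$.

\begin{theorem}[Exponential Tails Suffice]
\label{thm: general}
There is $c_0<\infty$, depending only on $q$ and $k$, such that if $\sup_x p(x)e^{c_0\|x\|}<\infty$ then $\mu_n\weak p$ almost surely.
\end{theorem}

\noindent
Every $q\in\mathcal Q(\RR^d)$ satisfies $q(x)\le Ce^{-c\|x\|^2}$, so \Cref{thm: general} contains Theorem 3 of \citet{fisher2022}.
It also covers the pair $q=\mathcal N(0,1)$, $p=\mathcal N(0,s^2)$, $s>1$, which their Proposition 4 uses to show that convergence control can fail.

For Gaussian $q$ the critical rate can be identified.
Since $k$ is translation invariant, we may take the mean to be zero.

\begin{definition}[Critical Exponent]
\label{def: Lambda}
Let $q=\mathcal N(0,\Sigma)$, so that $V(x)=\frac12x^\top\Sigma^{-1}x$, and let $\lambda$ be the largest eigenvalue of $\Sigma$.
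For $x\ne0$ set
\[
\rho(x):=\|\Sigma^{-1}x\|,\qquad\rho_*(x):=\sqrt{2V(x)/\lambda},\qquad s(x):=\Big(1-\frac{\rho_*(x)}{\rho(x)}\Big)\log2 .
\]
The \emph{critical exponent} is
\[
\Lambda(x):=\frac{2\sigma}{\pi^2}\,\rho(x)\int_0^{s(x)}\arccos(e^{-v})\dd v,\qquad\Lambda(0):=0 .
\]
\end{definition}

\noindent
Here $\rho(x)$ is the norm of the score of $q$, and $\rho_*(x)$ is the smallest value of this norm on the contour of $q$ through $x$.
The function $\Lambda$ is non-negative, Lipschitz and positively homogeneous of degree one.
It vanishes exactly on the leading eigenspace of $\Sigma$.

\begin{theorem}[Consistency]
\label{thm: consistency}
Let $q=\mathcal N(0,\Sigma)$.
There is $A<\infty$, depending only on $\Sigma$ and $k$, such that
\[
\int\overline p(x)\exp\{\Lambda(x)+A\Lambda(x)^{1/3}\}\dd x<\infty\quad\Rightarrow\quad\mu_n\weak p\ \text{ almost surely.}
\]
\end{theorem}

\begin{theorem}[Escape of Mass]
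\label{thm: escape}
Let $q=\mathcal N(0,\Sigma)$.
There is $A<\infty$, depending only on $\Sigma$ and $k$, with the following property.
If the set
\[
\mathcal E:=\big\{x:\underline p(x)\ge\exp\{-\Lambda(x)+A\|x\|^{1/3}\}\big\}
\]
is unbounded, then $(\mu_n)$ almost surely escapes along a deterministic subsequence.
If $\mathcal E$ contains a half-line, then the whole sequence almost surely escapes.
\end{theorem}

\noindent
The two conditions agree to leading order.
If $\log p$ is uniformly continuous then $\overline p/\underline p$ is bounded, and we obtain a dichotomy:

\begin{corollary}[Sharp Threshold]
\label{cor: threshold}
Let $q=\mathcal N(0,\Sigma)$, let $\log p$ be uniformly continuous, and set
\[
\gamma:=\limsup_{\|x\|\to\infty}\frac{\log p(x)+\Lambda(x)}{\|x\|}.
\]
Then $\mu_n\weak p$ with probability one if $\gamma<0$, and with probability zero if $\gamma>0$.
\end{corollary}

The mechanism can be described informally.
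The sample fills the ellipsoid $\{V\le\log n\}$.
Near a boundary point $x$, positive weights can compensate for the missing tail of $q$ up to an error of about $n^{-1}2^{-\sigma\rho(x)/\pi}$.
The total error is therefore dictated by the ends of the longest axis, where $\rho$ is smallest.
Elsewhere on the boundary there is accuracy to spare, and weights can be inflated by a factor of about $e^{\Lambda(x)}$ at little cost.
When $pe^\Lambda$ is large the inflated weights dominate, and normalising their sum to one reduces the discrepancy.

\subsection{Rate of Convergence}
\label{subsec: rate}

Both halves of the threshold rest on the following result, which also describes canonical Stein importance sampling for a Gaussian target.

\begin{theorem}[Optimal Discrepancy]
\label{thm: rate}
Let $q=\mathcal N(0,\Sigma)$.
Almost surely,
\[
E_n=\frac1n\exp\left\{-\frac{\sigma\log2}{\pi}\sqrt{\frac{2\log n}{\lambda}}+O\big((\log n)^{1/6}\big)\right\}.
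\]
If $p$ satisfies the condition of \Cref{thm: consistency}, then also $D_n/E_n\to1$ almost surely.
\end{theorem}

\noindent
In particular, in the consistent regime the optimal discrepancy is asymptotically independent of the target.

\begin{remark}[Related Work]
For the canonical discrepancy, \citet{liu2017} obtained the rate $O(n^{-1/2})$, and $o(n^{-1/2})$ under spectral assumptions.
The closest result to \Cref{thm: rate} that we know of is due to \citet{hayakawa2026}.
It shows that positive weights on independent samples from the target achieve $n^{-1}(\log n)^{O(1)}$, for bounded kernels with exponentially decaying eigenvalues.
A bound of that type (\Cref{prop: sample}(c) below) is enough for \Cref{thm: general}, but cannot locate the threshold.
\Cref{thm: rate} shows that $nE_n$ tends to zero faster than every negative power of $\log n$, and supplies the matching lower bound.
\citet{neumayer2026} obtain optimal spectral rates for positive rules, with nodes drawn from a density adapted to the kernel and the budget rather than from $q$.
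\end{remark}

\begin{remark}[Origin of the Techniques]
Combining duality with an $L^1$ sampling inequality to obtain positive quadrature goes back to \citet{mhaskar2001}.
\Cref{prop: rigidity} is modelled on the restricted range inequalities for weighted polynomials \citep{mhaskar1985,levin2001}.
The test functions in \Cref{prop: airy} use the Langer form of the Airy approximation at a turning point \citep[Chapter 11]{olver1974}, and \Cref{prop: stein} uses the solution of the Gaussian Stein equation due to \citet{barbour1990} and \citet{gotze1991}.
\end{remark}

\section{Implementation Detail}
\label{sec: implementation}

The exponent $\Lambda$ depends on quantities that the user controls, which we now consider in turn.

\subsection{Choice of Coordinates}

If $\Sigma$ is a multiple of the identity then $\Lambda=0$, and \Cref{thm: consistency} asks only that $\overline p$ be integrable.
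Otherwise $\Lambda$ grows linearly along some half-line, and \Cref{thm: escape} applies to any target with polynomial tails.
This gives:

\begin{corollary}[Whitening]
\label{cor: whitening}
Let $q=\mathcal N(0,\Sigma)$ and suppose that $p(x)\asymp(1+\|x\|)^{-d-a}$ for some $a>0$.
If $\Sigma$ is a multiple of the identity, then $\mu_n\weak p$ almost surely.
For every other $\Sigma$, the sequence $(\mu_n)$ almost surely escapes.
\end{corollary}

\noindent
This covers any multivariate Student-$t$ or Cauchy target, paired with its own Laplace approximation.
The favourable case can always be arranged by running the algorithm in the coordinates $\Sigma^{-1/2}x$.
The exponent matters.
Section 3.2 of \citet{fisher2022} describes the standardisation $x\mapsto\Sigma^{-1}x$, which, read literally, replaces $\Sigma$ with $\Sigma^{-1}$ and does not remove the anisotropy.

\subsection{Choice of $\sigma$ and $\beta$}

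The exponent $\Lambda$ does not depend on $\beta$ and is proportional to $\sigma$.
Consider $p(x)\propto\exp(-a\sqrt{1+\|x\|^2})$ with an anisotropic $\Sigma$, and let $\Lambda_1$ be the exponent for $\sigma=1$.
By \Cref{cor: threshold}, the algorithm is consistent for $\sigma<\sigma_c$ and inconsistent for $\sigma>\sigma_c$, where
\[
\sigma_c=a\Big/\max_{\|x\|=1}\Lambda_1(x).
\]
The same example shows that the exponential decay in \Cref{thm: general} cannot in general be weakened.

\subsection{Avoidance of Failure Modes}

One failure mode survives whitening.
It shows that $\overline p$ cannot be replaced with $p$ in \Cref{thm: consistency}.

\begin{proposition}[Remote Spikes]
\label{prop: spikes}
For every Gaussian $q$ there is a smooth positive density $p$ for which $(\mu_n)$ almost surely escapes along a subsequence.
\end{proposition}

\paragraph{Summary of Recommendations}
A Gaussian $q$ should be whitened before the weights are computed.
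The algorithm is then consistent for all $\sigma$ and $\beta$, and for every continuous positive target with $p(x)=O(\|x\|^{-d-a})$ for some $a>0$.

\section{Conclusion}
\label{sec: conclusion}

Gradient-free Stein importance sampling is consistent far outside the regime in which its discrepancy controls convergence.
For a Laplace approximation, its range of validity is given by an explicit exponent that whitening reduces to zero.
The results concern exact minimisers in fixed dimension.
The competing effects grow only like $\exp(c\sqrt{\log n})$, and no claim is made about the sample size at which escape becomes visible.
The narrow window between \Cref{thm: consistency,thm: escape} is not resolved, nor is the exact threshold for non-Gaussian $q$.

\appendix

\section{Proofs}
\label{sec: proofs}

We write
\[
t:=\log n,\qquad R:=t^{1/2},\qquad\Delta:=R^{1/3}=t^{1/6}.
\]
Positive constants $c$ and $C$ may change from line to line.
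They depend on $q$ and $k$, but not on $p$, $n$ or the sample.
All estimates are for sufficiently large $n$, so that, for example, $R^C\le e^\Delta$.
Let $T(a):=\{z\in\mathbb C^d:\|\im z\|<a\}$.
The dot product on $\mathbb C^d$ is bilinear.

\subsection{Preliminaries}

For $q\in\mathcal Q(\RR^d)$ we have $\|\nabla V(x)\|\le C(1+\|x\|)$, and both $V(x)$ and $x\cdot\nabla V(x)$ are at least $c\|x\|^2-C$.
We use two known facts.
First, $q(\St h)=0$ and $|\St h(x)|\le C(1+\|x\|)\|h\|_k$ \citep[Proposition 1 and the proof of Proposition 2]{fisher2022}.
Second, probability distributions along which $\D_{q,q}\to0$ converge weakly to $q$ \citep[Theorem 8]{gorham2017}.
In particular $E_n>0$.

Following \citet{fisher2022}, set $\nu_n:=(q/p)\mu_n$ and $Z_n:=\nu_n(1)$.
Then, for compact $K$,
\begin{equation}
Z_nE_n\le\D_{q,q}(\nu_n)=D_n,\qquad\mu_n(K)\le Z_n\sup_Kp/q .\label{eq: Z}
\end{equation}
The number $D_n>0$ is the distance from the origin to the convex hull of the Riesz representers of the functionals $h\mapsto(q/p)(x_i)\St h(x_i)$.
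Normalising the nearest point of this hull gives an $h$ with
\begin{equation}
\|h\|_k=1,\qquad q(x_i)\,\St h(x_i)\ge D_n\,p(x_i)\quad(i\le n).\label{eq: dual}
\end{equation}
The case $p=q$ gives a unit vector $h$ with $\St h(x_i)\ge E_n$ for all $i\le n$.

The first proposition reduces consistency to a bound on the local mass of $\nu_n$.

\begin{proposition}
\label{prop: tight}
Fix a realisation of the sample for which $E_n\to0$.
Then $Z_n\le D_n/E_n\le1+o(1)$.
Suppose also that there are $M<\infty$ and a function $\omega\ge0$ with $\int\overline p\,\omega\dd x<\infty$ such that, for all large $n$,
\begin{equation}
\int_{B(x,1)}\frac{\mathrm d\nu_n}{q}\le\omega(x)\qquad(\|x\|\ge M).\label{eq: local}
\end{equation}
Then $\mu_n\weak p$ and $D_n/E_n\to1$.
\end{proposition}

\begin{proof}
Let $\mu_n'$ attain $E_n$.
Then $\mu_n'\weak q$, and since $p/q$ is continuous and non-negative, $\liminf\mu_n'(p/q)\ge1$.
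The probability distribution proportional to $(p/q)\mu_n'$ has $\D_{p,q}=E_n/\mu_n'(p/q)$.
With \eqref{eq: Z}, this proves the first claim.

For $r\ge M$, Fubini's theorem and \eqref{eq: local} give
\[
\mu_n(\|y\|>r+1)\le C\int_{\|x\|>r}\int_{B(x,1)}\frac pq\dd\nu_n\dd x\le C\int_{\|x\|>r}\overline p\,\omega\dd x .
\]
So $(\mu_n)$ is tight, and $\liminf Z_n>0$ by \eqref{eq: Z}.
Hence $\D_{q,q}(\nu_n/Z_n)\to0$ and $\nu_n/Z_n\weak q$.
It follows that $\mu_n(\phi)/Z_n\to p(\phi)$ for every continuous $\phi$ of compact support.
By tightness we can choose $0\le\phi\le1$ with $\liminf\mu_n(\phi)$ arbitrarily close to one, so $\liminf Z_n\ge1$.
Thus $Z_n\to1$, which gives both conclusions.
\end{proof}

The next proposition expresses the standard fact that $\mathcal H(k)$ is close to a space of holomorphic functions on $T(\sigma/2)$.

\begin{proposition}
\label{prop: kernel}
Let $0<\epsilon\le\sigma/4$.
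\begin{enumerate}
\item[(a)] Each $f\in\mathcal H(k)$ extends holomorphically to $T(\sigma/2)$, and $|f|+\|\nabla f\|\le C\epsilon^{-C}\|f\|_k$ on the closure of $T(\sigma/2-\epsilon)$.
\item[(b)] Let $f$ be holomorphic on $T(\sigma/2+\epsilon)$ and real on $\RR^d$, with $|f(z)|\le M\exp(-c\|\re z-x\|^2)$ for some $x\in\RR^d$.
Then $\|f\|_k+\|\nabla f\|_k\le C\epsilon^{-C}M$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $k(x,y)=\int e^{i\xi\cdot(x-y)}\hat k(\xi)\dd\xi$, where $\hat k(\xi)$ is a positive multiple of $\|\xi\|^{\beta-d/2}K_{d/2-\beta}(\sigma\|\xi\|)$ and $K_{d/2-\beta}$ is the modified Bessel function \citep[Theorem 8.15]{wendland2005}.
Thus $\hat k$ is integrable and bounded below on the unit ball, and outside it $\hat k(\xi)\asymp\|\xi\|^{\beta-(d+1)/2}e^{-\sigma\|\xi\|}$.
The space $\mathcal H(k)$ consists of the real functions $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\dd\xi$ with $\|f\|_k^2=\int|\hat f|^2/\hat k<\infty$.

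For (a), Cauchy--Schwarz bounds $(|f|+\|\nabla f\|)^2$ by $C\|f\|_k^2\int(1+\|\xi\|)^2e^{(\sigma-2\epsilon)\|\xi\|}\hat k(\xi)\dd\xi$.
For (b), shifting the contour of the Fourier integral in the direction $-i\xi/\|\xi\|$ gives $|\hat f(\xi)|\le CMe^{-(\sigma/2+\epsilon)\|\xi\|}$.
Both squared norms are then at most $CM^2\int(1+\|\xi\|)^Ce^{-2\epsilon\|\xi\|}\dd\xi$.
\end{proof}

Let $Q(x)$ be the cube with centre $x$ and side $1/R$.
Suppose that $g$ is holomorphic and bounded by $R^C$ on a polydisc of fixed radius about $x$, and let $P$ be its Taylor polynomial of degree $\lceil t\rceil$ at $x$.
Cauchy's estimates give
\begin{equation}
|g-P|+\|\nabla g-\nabla P\|\le R^C(C/R)^{t}\le n^{-4}\quad\text{on }Q(x).\label{eq: taylor}
\end{equation}

\begin{proposition}
\label{prop: sample}
Almost surely, for all large $n$:
\begin{enumerate}
\item[(a)] $V(x_i)\le t+\Delta$ for all $i\le n$;
\item[(b)] every point of $\Omega:=\{V\le t-\Delta\}$ is within $\delta:=e^{-\Delta/(2d)}$ of some $x_i$ with $i\le n$;
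\item[(c)] $E_n\le R^C/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each part is concluded by the Borel--Cantelli lemma.

(a) For $\tau\ge1$ the set $\{V\le\tau\}$ has volume at most $C\tau^{d/2}$, so $q(V>\tau)\le C\tau^{d/2}e^{-\tau}$.
Hence the probabilities of the events $\{V(x_i)>\log i+(\log i)^{1/6}\}$ are summable.

(b) Cover $\Omega$ by at most $n$ grid cubes of diameter $\delta$, each meeting $\Omega$.
Each has $q$-mass at least $c\delta^de^{-t+\Delta}=ce^{\Delta/2}/n$.
It therefore contains no sample with probability at most $\exp(-ce^{\Delta/2})\le n^{-3}$.

(c) Take a ball $\mathcal B=B(0,CR)$ that contains $\{V\le t+\Delta\}$ and has $\int_{\mathcal B^c}(1+\|x\|)\dd q\le n^{-2}$, and tile it by cubes of side $1/R$.
Let $\mathcal F$ be the space of functions on $\mathcal B$ that, on each cube, equal a constant plus $\St P$ for a polynomial vector field $P$ of degree at most $\lceil t\rceil$.
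Then $v:=\dim\mathcal F\le R^C$, and the sets $\{f<0\}$, $f\in\mathcal F$, form a class of Vapnik--Chervonenkis dimension at most $v$.
By the $\epsilon$-net theorem \citep{haussler1987}, with probability at least $1-n^{-2}$ the sample meets every set of this class whose $q$-mass is at least $Cv(\log n)/n$.

Take a unit $h$ with $\St h\ge E_n$ on the sample, and note that $E_n\le CR$ by (a).
By \Cref{prop: kernel}(a) and \eqref{eq: taylor}, some $f\in\mathcal F$ is within $n^{-2}$ of $\St h$ on $\mathcal B$.
The set $\{f<E_n-n^{-2}\}$ contains no sample, so it has $q$-mass at most $R^C/n$.
On the rest of $\mathcal B$ we have $E_n-\St h\le2n^{-2}$.
Therefore $E_n=q(E_n-\St h)\le R^C/n$.
\end{proof}

\noindent
From now on we work on the event of \Cref{prop: sample}.
By \Cref{prop: tight}, we may assume that $Z_n\le2$ and $D_n\le2E_n$.

\subsection{General $q$}

\begin{proof}[Proof of \Cref{thm: general}]
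Let $\tilde V$ be the convolution of $V$ with the standard Gaussian density, which is an entire function.
Since $\nabla V$ is Lipschitz, $\tilde V-V$ and $\nabla\tilde V-\nabla V$ are bounded on $\RR^d$, and $\nabla^2\tilde V$ is bounded on $T(\sigma)$.
Taylor expansion in the imaginary direction gives $\re\tilde V(z)\le V(\re z)+C$ on $T(\sigma)$.
Define
\[
f_x(z):=R^{d/2}\exp\{\tilde V(z)-R\,(z-x)\cdot(z-x)\},\qquad N(x):=\nu_n(f_x).
\]
For $\|x\|\le CR$, $z\in T(\sigma)$ and $r=\|\re z-x\|$,
\[
\log|f_x(z)|\le V(x)+CR+CRr+Cr^2-Rr^2\le V(x)+CR-r^2 .
\]
So $\|f_x\|_k\le e^{V(x)+CR}$ by \Cref{prop: kernel}(b).
For the coordinate vector $\ee_j$ we have
\[
\St(f_x\ee_j)=f_x\,\partial_j(\tilde V-V)-\partial f_x/\partial x_j .
\]
Integrating against $\nu_n$ and using $D_n\le R^C/n$ gives $\|\nabla N(x)\|\le CN(x)+e^{V(x)-t+CR}$.
If $V(x)\le t/2$ the last term is at most one, and otherwise $\|x\|\ge cR$.
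Hence
\begin{equation}
\|\nabla N(x)\|\le CN(x)+e^{C\|x\|}\qquad\text{whenever }V(x)\le t+CR.\label{eq: gronwall}
\end{equation}

For real $z$ we have $\int_{B(0,1)}f_x(z)\dd x\le C\exp\{\tilde V(z)-\frac R2(\|z\|-1)_+^2\}\le C$.
Since $Z_n\le2$, some $y_0\in B(0,1)$ has $N(y_0)\le C$.
Let $y$ be within distance $2$ of a sample $x_i$.
Each point of the segment from $y_0$ to $y$ is within distance $2$ of $\theta x_i$ for some $\theta\in[0,1]$, and $V(\theta x_i)\le V(x_i)+C$.
So \eqref{eq: gronwall} holds on this segment, and Gr\"onwall's inequality gives $N(y)\le Ce^{C\|y\|}$.

Finally, $\int_{B(x,1)}f_y(z)\dd y\ge c/q(z)$ for $z\in B(x,1)$.
If $B(x,1)$ contains a sample, it follows that
\[
\int_{B(x,1)}\frac{\mathrm d\nu_n}q\le C\int_{B(x,1)}N(y)\dd y\le Ce^{C\|x\|},
\]
and otherwise the left side is zero.
\Cref{prop: tight} now applies with $c_0=C+1$.
\end{proof}

\subsection{Gaussian $q$}

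For the rest of the appendix $q=\mathcal N(0,\Sigma)$, with $V$ and $q$ extended to entire functions.
Set
\[
\kappa:=\frac{\sigma\log2}\pi,\qquad L:=t+\kappa\sqrt{2t/\lambda},
\]
so that \Cref{thm: rate} asserts $E_n=e^{-L+O(\Delta)}$.
The remaining theorems depend on four further propositions.

The first concerns a potential on the strip $\Pi:=\{z\in\mathbb C:|\im z|<\pi/2\}$.
With principal branches, define on $\Pi\setminus(-\infty,0]$
\[
W(z):=\frac2\pi\int_0^z\arccos(e^{-v})\dd v,\qquad u(z):=\re(z-W(z)),
\]
and put $W(0):=0$.
In this notation $\Lambda(x)=(\sigma/\pi)\rho(x)W(s(x))$.

\begin{proposition}
\label{prop: potential}
The function $u$ extends continuously to the closed strip, and
\[
u(z)=z\ \text{ on }(-\infty,0],\qquad u=\log2\ \text{ on }\partial\Pi,\qquad\min(\re z,0)\le u(z)\le\log2 .
\]
There is a holomorphic function $\zeta$ on $\Pi$, real and strictly increasing on $\RR$, such that $\zeta(0)=0<\zeta'(0)$ and $\zeta^{3/2}=W$ on $\Pi\setminus(-\infty,0]$.
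In particular $\re(\zeta(z)^{3/2})=\re z-u(z)$ on $\Pi$.
\end{proposition}

\begin{proof}
By symmetry it suffices to consider the upper half of $\Pi$.
There $e^{-z}$ lies in the open fourth quadrant, so $0<\re W'<1$ and $\im W'>0$.
The derivative $W'$ extends continuously to the closed half-strip.
It is positive on $(0,\infty)$, positive imaginary on $(-\infty,0)$, and has real part one on $\im z=\pi/2$.
Thus $u(z)=z$ on $(-\infty,0]$, $u\ge0$ on $[0,\infty)$, and $u$ is constant on the upper edge.
Moreover $u$ increases with $\im z$, at rate $\im W'$.
Since $W'\to1$ uniformly as $\re z\to+\infty$, the constant is
\[
\lim_{x\to\infty}u(x)=\frac2\pi\int_0^\infty\arcsin(e^{-v})\dd v=\frac2\pi\int_0^{\pi/2}\theta\cot\theta\dd\theta=\log2 .
\]

Next, $W(z)=z\int_0^1W'(\theta z)\dd\theta$, and the integral lies in the open first quadrant.
So $W$ does not vanish in the open half-strip and has a continuous argument in $(0,3\pi/2)$.
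This argument tends to $0$ on the positive axis and to $3\pi/2$ on the negative axis.
The corresponding branch $\zeta:=W^{2/3}$ takes values in the upper half-plane and has the continuous, increasing boundary values $\operatorname{sign}(x)|W(x)|^{2/3}$.
It extends to $\Pi$ by Schwarz reflection, and $\zeta'(0)>0$ because $W(x)\sim cx^{3/2}$ as $x\downarrow0$.
\end{proof}

The second proposition shows that a holomorphic function which is non-negative on the sample, and has non-positive mean, must be very small.

\begin{proposition}
\label{prop: rigidity}
Let $b:=(\sigma/\pi)(1-1/R)$.
Let $g$ be holomorphic on $T(\sigma/2)$ and real on $\RR^d$, with $|g(z)|\le1+\|z\|$ for $\|\im z\|\le\pi b/2$.
Suppose that $q(g)\le0$ and that $g(x_i)\ge0$ for all $i\le n$.
Then
\begin{enumerate}
\item[(a)] $q(|g|)\le e^{-L+C\Delta}$;
\item[(b)] $|g(x)|q(x)\le e^{-L+C\Delta}$ whenever $V(x)\le2t$;
\item[(c)] $|g(x)|q(x)\le e^{-L-\Lambda(x)+C\Delta}$ whenever $|V(x)-t|\le2\Delta$.
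\end{enumerate}
\end{proposition}

\begin{proof}
Write $I:=q(|g|)<\infty$ and $\ell:=R^{3/4}$.

\medskip\noindent
\textit{Step 1: Estimates on a line.}
Fix $y$ with $V(y)\le2t$, and a unit vector $\ee$ with $m:=b\,\ee\cdot\nabla V(y)>0$.
Note that $m\le CR$.
On the slit rectangle $\mathcal R:=\{z\in\Pi:|\re z|<\ell\}\setminus(-\ell,0]$ define
\[
G(z):=(gq)(y+bz\ee),\qquad F(z):=G(z)\exp\{mW(z)-\Delta z^2\}.
\]
Since $V(y+bz\ee)=V(y)+mz+b^2V(\ee)z^2$,
\[
|F(z)|=q(y)\,|g(y+bz\ee)|\exp\{-mu(z)-(\Delta+b^2V(\ee))\re(z^2)\},
\]
and this extends continuously to the closed rectangle.
On the slit, $|F|\le|G|$.
On the four sides,
\[
|F|\le\eta:=\exp\{-V(y)-m\log2+C\Delta\}.
\]
For the horizontal sides this holds because $u=\log2$ and $\re(z^2)\ge-\pi^2/4$.
For the vertical sides it holds because $u\ge-\ell$, while $\Delta\ell^2=R^{11/6}$ dominates $m\ell=O(R^{7/4})$.
We claim that
\begin{equation}
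\sup_{[0,1]}|F|\le\sup_{[-\ell,0]}|G|+\eta,\qquad\int_0^1|F|\le\int_{-\ell}^0|G|+C\ell\eta.\label{eq: line}
\end{equation}
The first bound is the maximum principle.
The second uses the Fej\'er--Riesz inequality, which states that $\int_{-1}^1|f|\le\frac12\int_0^{2\pi}|f(e^{i\theta})|\dd\theta$ for $f$ in the Hardy space $H^1$ of the disc \citep[Theorem 3.13]{duren1970}.
Let $\varphi$ map the disc conformally onto $\mathcal R$, with $\varphi(0)=1$ and $\varphi'(0)>0$.
By symmetry it maps $(-1,1)$ onto $(0,\ell)$, and $\varphi'\in H^1$ by the Schwarz--Christoffel formula.
Taking $f=(F\circ\varphi)\varphi'$ bounds $\int_0^\ell|F|$ by half the integral of $|F|$ around $\partial\mathcal R$, in which the slit is traversed twice.
This proves \eqref{eq: line}.

\medskip\noindent
\textit{Step 2: Outside $\Omega$.}
We show that
\begin{equation}
\int_{\Omega^c}|g|\dd q\le I/8+e^{-L+C\Delta}.\label{eq: outside}
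\end{equation}
Let $\Gamma:=\{V=t-J\Delta\}$, with a constant $J>1$ to be chosen, and let $\ee(y)$ be the outward unit normal at $y\in\Gamma$.
Apply Step 1 to $y$ and $\ee(y)$.
Here $m=b\rho(y)\ge b\rho_*(y)\ge cR$, and so $\eta\le e^{-L+C\Delta}$.
Each $x\notin\Omega$ has a unique representation $x=y+bs\ee(y)$ with $y\in\Gamma$ and $s>0$.

If $s>1$, then $V(x)\ge V(y)+b\rho_*(y)\ge L$, because $b\to\sigma/\pi>\kappa$.
These points contribute at most $\int_{V\ge L}(1+\|x\|)\dd q\le R^Ce^{-L}$.

If $s\le1$, then $(J-1)\Delta\le V(x)-V(y)\le CRs$.
As $W(s)\ge cs^{3/2}$ on $[0,1]$,
\[
mW(s)-\Delta s^2\ge cRs^{3/2}\ge c(J-1)^{3/2},
\]
with $c$ independent of $J$.
Fix $J$ so that the right side is at least $\log16$.
Then $|G(s)|\le|F(s)|/16$ at these points.
The surface $\Gamma$ is a fixed ellipsoid dilated by a factor of order $R$, and $\ell=o(R)$.
So $(y,s)\mapsto y+bs\ee(y)$ is injective on $\Gamma\times[-\ell,1]$, with Jacobian $b(1+o(1))$ uniformly.
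Integrating the second bound in \eqref{eq: line} over $\Gamma$, whose area is at most $R^C$, proves \eqref{eq: outside}.

\medskip\noindent
\textit{Step 3: Inside $\Omega$.}
For a polynomial $P$ of degree at most $\lceil t\rceil$, the Markov brothers' inequality in each variable gives $\sup_{Q(x)}\|\nabla P\|\le CR^5\sup_{Q(x)}|P|$.
Hence $|P|$ is at least half of its maximum on a subset of $Q(x)$ of volume $R^{-C}$.
Together with \eqref{eq: taylor}, this shows that
\begin{equation}
\sup_{Q(x)}\,(|g|+\|\nabla g\|)\le R^C\int_{Q(x)}|g(y)|\dd y+n^{-3}\qquad\text{if }V(x)\le2t.\label{eq: markov}
\end{equation}
On such a cube $q$ varies by a bounded factor.
If $x\in\Omega$, then $g$ is non-negative at a point within $\delta$ of $x$, by \Cref{prop: sample}(b).
So the negative part of $g$ satisfies $g^-(x)\le\delta\sup_{Q(x)}\|\nabla g\|$.
By \eqref{eq: markov} and Fubini's theorem,
\[
\int_\Omega g^-\dd q\le\delta R^CI+n^{-3}\le I/8+e^{-L}.
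\]
Adding \eqref{eq: outside} gives $I=q(g)+2q(g^-)\le I/2+e^{-L+C\Delta}$.
This proves (a), and (b) follows from \eqref{eq: markov}.

\medskip\noindent
\textit{Step 4: Near the edge of the sample.}
Let $|V(x)-t|\le2\Delta$.
Apply Step 1 with $\ee=\nabla V(x)/\rho(x)$ and $y=x-bs(x)\ee$.
Then
\[
m=(\sigma/\pi)\rho(x)+O(1),\qquad V(y)=V(x)-\kappa(\rho(x)-\rho_*(x))+O(1).
\]
Hence $V(y)+m\log2=V(x)+\kappa\rho_*(x)+O(1)=L+O(\Delta)$, and $mW(s(x))=\Lambda(x)+O(1)$.
The points $y+bz\ee$ with $z\in[-\ell,0]$ have $V\le2t$, so (b) applies to them.
The first bound in \eqref{eq: line} now gives $|F(s(x))|\le e^{-L+C\Delta}$.
Since $G(s(x))=g(x)q(x)$, this proves (c).
\end{proof}

The third proposition allows scalar test functions to be used in place of vector fields.

\begin{proposition}
\label{prop: stein}
For $f$ as in \Cref{prop: kernel}(b) and any finitely supported measure $\nu\ge0$,
\[
|\nu(f)-\nu(1)q(f)|\le\frac\lambda{1-\beta}\,\|\nabla f\|_k\,\D_{q,q}(\nu).
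\]
\end{proposition}

\begin{proof}
Let $Y\sim q$ and $h_\theta(x):=\Sigma(\nabla f)(\theta x+\sqrt{1-\theta^2}\,Y)$ for $\theta\in(0,1)$.
Gaussian integration by parts gives
\[
\frac{\mathrm d}{\mathrm d\theta}\mathbb Ef(\theta x+\sqrt{1-\theta^2}\,Y)=-\mathbb E\,\St h_\theta(x).
\]
Thus $\nu(f)-\nu(1)q(f)=-\int_0^1\mathbb E\,\nu(\St h_\theta)\dd\theta$, and it suffices to show that $\|h_\theta\|_k\le\lambda\theta^{-\beta}\|\nabla f\|_k$.
Translations preserve $\|\cdot\|_k$.
The kernel
\[
k(x,y)-\theta^{2\beta}k(\theta x,\theta y)=\frac1{\Gamma(\beta)}\int_0^\infty r^{\beta-1}\big(e^{-r\sigma^2}-e^{-r\sigma^2/\theta^2}\big)e^{-r\|x-y\|^2}\dd r
\]
is positive semi-definite.
By the inclusion theorem of \citet{aronszajn1950}, it follows that $\|\phi(\theta\,\cdot)\|_k\le\theta^{-\beta}\|\phi\|_k$ for all $\phi\in\mathcal H(k)$, which gives the required bound.
\end{proof}

The fourth proposition provides estimates in the direction opposite to \Cref{prop: rigidity}.

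\begin{proposition}
\label{prop: airy}
\begin{enumerate}
\item[(a)] $E_n\ge e^{-L-C\Delta}$.
\item[(b)] For each $J>0$ there are $M$ and $A$, depending only on $J$, $\Sigma$ and $k$, such that every measure $\nu\ge0$ on $\{x_1,\dots,x_n\}$ satisfies
\[
\int_{B(x,1)}\frac{\mathrm d\nu}q\le A\,e^{\Lambda(x)+A\Lambda(x)^{1/3}}\big(\nu(1)+e^{L-J\Delta}\D_{q,q}(\nu)\big)\qquad(\|x\|\ge M).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Test functions.}
Let $\Phi$ be a fixed entire function, real on $\RR$, with
\begin{equation}
|\Phi(w)|\le C\exp\{-\re(w^{3/2})\}\qquad(w\in\mathbb C).\label{eq: profile}
\end{equation}
Let $b':=(\sigma/\pi)(1+1/R)$.
For $x\ne0$ and $U\in\RR$, put $m:=b'\rho(x)$ and
\[
v(z):=\log2+\frac{V(x)+\nabla V(x)\cdot(z-x)-U}m,\qquad f(z):=e^{V(z)-2V(z-x)}\,\Phi\big(m^{2/3}\zeta(v(z))\big).
\]
The map $v$ sends $T(\pi b'/2)$ into $\Pi$, so $f$ is holomorphic there.
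We have the identity $V(z)-2V(z-x)=U+m(v(z)-\log2)-V(z-x)$.
By \eqref{eq: profile} and \Cref{prop: potential},
\[
|f(z)|\le C\exp\{U+m(u(v(z))-\log2)-\re V(z-x)\}\le Ce^Ue^{-V(\re z-x)}.
\]
\Cref{prop: kernel}(b) with $\epsilon=\sigma/(2R)$, and \Cref{prop: stein}, therefore give
\begin{equation}
|\nu(f)-\nu(1)q(f)|\le R^Ce^U\D_{q,q}(\nu),\label{eq: test}
\end{equation}
uniformly in $x$ and $U$.
By convexity of $V$, we also have
\begin{equation}
v(y)\le\log2+(V(y)-U)/m\qquad(y\in\RR^d).\label{eq: convex}
\end{equation}

Both choices of $\Phi$ below are built from the entire function
\[
\psi(w):=\Big(\frac{\Ai(\alpha w)}{\alpha w-a_1}\Big)^2,\qquad\alpha:=(3/4)^{2/3},
\]
where $a_1<0$ is the largest zero of the Airy function.
The standard asymptotics \citep[Chapter 11]{olver1974} give $|\Ai(w)|\le C(1+|w|)^{-1/4}\exp\{-\frac23\re(w^{3/2})\}$ on $\mathbb C$, with a matching lower bound on $[0,\infty)$.
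Hence $\psi\ge0$ on $\RR$, and
\begin{equation}
|\psi(w)|\le C(1+|w|)^{-5/2}\exp\{-\re(w^{3/2})\},\label{eq: psi}
\end{equation}
again with a matching lower bound on $[0,\infty)$.

\medskip\noindent
\textit{Part (a).}
Take $\Phi(w)=(w+w_0)\psi(w)$, with $w_0>0$ so large that $\int_\RR\Phi>0$.
This is possible, and \eqref{eq: profile} holds, by \eqref{eq: psi}.
Let $x$ be a leading eigenvector of $\Sigma$ with $V(x)=t+\Delta$, so that $\rho(x)=\rho_*(x)$.
Choose $U$ so that $v(x)=-2w_0m^{-2/3}/\zeta'(0)$.
Then $U=V(x)+m\log2+O(m^{1/3})=L+O(\Delta)$.

By \eqref{eq: convex} and \Cref{prop: sample}(a), every sample has $v(x_i)\le v(x)$.
Since $m^{2/3}\zeta(v(x))\to-2w_0$, it follows that $f\le0$ on the sample.
On the other hand, integrating out the directions orthogonal to $x$ gives
\[
q(f)=cb'\int_\RR\exp\{-b'^2(r-v(x))^2/\lambda\}\,\Phi(m^{2/3}\zeta(r))\dd r .
\]
We have $|\Phi(w)|\le C(1+|w|)^{-3/2}$ on $\RR$ and $|\zeta(r)|\ge c\min(|r|,1)$.
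So the range $|r|>1$ contributes $O(1/m)$.
On $|r|\le1$ we substitute $r=m^{-2/3}w$ and use dominated convergence.
This shows that $m^{2/3}q(f)$ tends to a positive multiple of $\int_\RR\Phi$.
For every probability distribution $\nu$ on the sample, \eqref{eq: test} now gives $cR^{-2/3}\le q(f)-\nu(f)\le e^{L+C\Delta}\D_{q,q}(\nu)$, which proves (a).

\medskip\noindent
\textit{Part (b).}
Constants may now depend on $J$.
Take $\Phi(w)=\int_0^\infty\psi(w+r)\dd r$.
It satisfies \eqref{eq: profile}, by \eqref{eq: psi} and because $r\mapsto\re((w+r)^{3/2})$ is non-decreasing.
On $\RR$ it is positive, bounded and decreasing, so $f\ge0$ on $\RR^d$ and $q(f)\le C$.
The lower bound on $\psi$ gives
\begin{equation}
\Phi(w)\ge c\exp\{-(w+2)^{3/2}\}\qquad(w\ge0).\label{eq: Phi lower}
\end{equation}
Let $H(\tau):=\tau+\kappa\sqrt{2\tau/\lambda}-(J+3)\tau^{1/6}$ and $U:=H(t+\Delta)$.
Then $U\le L-(J+1)\Delta$, and \eqref{eq: test} gives
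\begin{equation}
\nu(f)\le C\nu(1)+e^{L-J\Delta}\D_{q,q}(\nu).\label{eq: nu f}
\end{equation}

Choose $M$ so that $\|x\|\ge M$ implies that $m\ge1$ and that $H$ is increasing on $[\underline V(x),\infty)$.
Let $\|x\|\ge M$ and let $y\in B(x,1)$ be a sample; if there is none, there is nothing to prove.
Then $m\le CR$ and $U\ge H(V(y))$, so by \eqref{eq: convex}
\[
v(y)\le\log2-\frac{\kappa\rho_*(y)-(J+3)V(y)^{1/6}}m\le s(x)+Cm^{-2/3}.
\]
Here we used $\rho_*(y)=\rho_*(x)+O(1)$, $V(y)\le Cm^2$ and $1/R\le C/m$.
As $\zeta$ is increasing and locally Lipschitz, and $mW(s(x))=(1+1/R)\Lambda(x)\le\Lambda(x)+C$,
\[
m^{2/3}\zeta(v(y))\le\big(mW(s(x))\big)^{2/3}+C\le\Lambda(x)^{2/3}+C .
\]
By \eqref{eq: Phi lower}, $f(y)q(y)\ge c\exp\{-\Lambda(x)-C\Lambda(x)^{1/3}\}$.
Combining this with \eqref{eq: nu f} proves (b).
\end{proof}

\begin{proof}[Proof of \Cref{thm: consistency,thm: rate}]
Take a unit $h$ with $\St h\ge E_n$ on the sample.
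By \Cref{prop: kernel}(a) with $\epsilon=\sigma/(2R)$, the function $g=R^{-C}(\St h-E_n)$ satisfies the hypotheses of \Cref{prop: rigidity} for a suitable $C$.
Hence $E_n=R^C|q(g)|\le e^{-L+C\Delta}$.
Together with \Cref{prop: airy}(a), this proves the formula for $E_n$.

In particular, $D_n\le2E_n\le e^{-L+J\Delta}$ for a constant $J$ depending only on $\Sigma$ and $k$.
Apply \Cref{prop: airy}(b) to $\nu_n$ with this $J$.
Since $Z_n\le2$, condition \eqref{eq: local} holds with $\omega=3A\exp(\Lambda+A\Lambda^{1/3})$.
Under the condition of \Cref{thm: consistency}, \Cref{prop: tight} then gives $\mu_n\weak p$ and $D_n/E_n\to1$.
\end{proof}

\begin{proof}[Proof of \Cref{thm: escape}]
Take $h$ as in \eqref{eq: dual} and apply \Cref{prop: rigidity}(b) and (c) to $g=R^{-C}\St h$.
By \eqref{eq: Z} and \Cref{prop: airy}(a), $Z_n\le e^{L+C\Delta}D_n$.
Therefore
\begin{align}
Z_n\,p(x_i)&\le e^{C\Delta}&&\text{for all }i\le n,\label{eq: all}\\
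Z_n\,p(x_i)&\le e^{-\Lambda(x_i)+C\Delta}&&\text{if also }|V(x_i)-t|\le2\Delta.\label{eq: edge}
\end{align}
Suppose that $\mathcal E$ contains a point $z$ of the shell $\{t-\frac32\Delta\le V\le t-\Delta\}$.
By \Cref{prop: sample}(b), some sample $x_i$ is within $\delta$ of $z$, and \eqref{eq: edge} applies to it.
Since $p(x_i)\ge\underline p(z)$, $\Lambda$ is Lipschitz and $\|z\|\ge cR$,
\[
Z_n\le\exp\{C\Delta-A\|z\|^{1/3}\}\le e^{-\Delta},
\]
provided that $A$ is large enough in terms of $\Sigma$ and $k$.

The shells are deterministic and cover the complement of a bounded set.
An unbounded $\mathcal E$ therefore meets infinitely many of them, and a half-line meets all but finitely many.
Along the corresponding values of $n$ we have $Z_n\to0$, and so $(\mu_n)$ escapes by \eqref{eq: Z}.
\end{proof}

\begin{proof}[Proof of \Cref{prop: spikes}]
Let $B_j$ be the ball with centre $z_j=(j,0,\dots,0)$ and radius $e^{-2\sqrt j/d}$.
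Since $\sum_je^{\sqrt j}\operatorname{vol}(B_j)<\infty$, there is a smooth positive density $p$ with $p\ge e^{\sqrt j}$ on $B_j$ for all large $j$.
Put $n_j:=\lceil\exp\{V(z_j)+3\sqrt j\}\rceil$.
Then $n_jq(B_j)\ge ce^{\sqrt j}$, so almost surely $B_j$ contains one of the first $n_j$ samples for all large $j$.
For $n=n_j$ we have $\Delta\le Cj^{1/3}$, and \eqref{eq: all} gives $Z_{n_j}\le\exp(Cj^{1/3}-\sqrt j)\to0$.
The claim follows from \eqref{eq: Z}.
\end{proof}

\end{document}
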